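# Strategyproof Defaulting in Financial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of debts and credit default swaps (CDSs) without default costs, where the contracts are public and each bank privately knows its positive external assets. A bank may hold back a default, or feign one, to influence which equilibrium is implemented; if it ends in default, it keeps nothing. We ask when some procedure that always ends in an equilibrium can make honesty optimal.

Our main result answers this question for every pattern of permitted long and short positions between banks, with contracts with a default-free outside party allowed. All networks that comply with a pattern have a strategyproof clearing rule if and only if the pattern avoids two configurations, which we call *standoffs* and *triggers*. This condition can be tested in polynomial time. When it holds, a sequential protocol with reversible defaults ends after at most $n$ announcements, always in the same equilibrium, and no bank can gain by deviating. We do not claim that its steps are efficiently computable. When the condition fails, some compliant network defeats every rule, even a randomized one.

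If all CDSs have a default-free seller, we also obtain a dichotomy for each individual network: either its equilibrium is almost always unique, or every rule is manipulable on a set of assets of positive measure. Finally, we give networks where no rule can remove the incentive to feign a default, and where no protocol can remove the incentive to default early.

## 1 Introduction

Banks are tied to each other by contracts, so the solvency of one bank depends on the solvency of many others. After a shock, someone has to determine who is in default and how much each defaulting bank pays. If the contracts include credit default swaps, then this *clearing problem* can have several solutions, and the banks can disagree about which one should be implemented.

Papp and Wattenhofer [11] showed that this disagreement becomes strategic when defaults are announced one at a time. In one of their examples, a bank survives by waiting until a rival has defaulted. In another, a bank survives only by defaulting first. They also designed a second sequential model that always stabilizes, and found that timing still matters there.

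These results concern two specific procedures. A regulator would rather know whether a better procedure exists. Can we handle defaults so that no bank gains by hiding or feigning distress? If not, which positions do we have to forbid? Are there further kinds of manipulation besides the two known examples?

We study these questions for all procedures that end in an equilibrium of the contracts. We assume that external assets are private, that there are no default costs, and that a bank ending in default keeps nothing. Our results are as follows.

- *Two forbidden configurations.* A *standoff* is a cycle of positions with a positive even number of short positions. A *trigger* is a cycle of long positions together with a bank off this cycle that is short on its collapse and can also influence it. A pattern of permitted positions guarantees a strategyproof clearing rule exactly if it contains neither (Theorem 4). The two examples of [11] contain a standoff and a trigger, respectively, so at the level of patterns there is no third obstruction.

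- *Default-free sellers.* Suppose that all CDSs are sold by a party that cannot default. Then a network can be cleared without manipulation for almost all assets only if its equilibrium is almost always unique (Theorem 7). There is no honest way to select an equilibrium unless there is essentially nothing to select.

- *Early defaults.* Asking banks to prove their assets does not suffice. In a network of $2k$ banks, every rule allows some bank to multiply its expected payoff by at least $k$ by understating its assets. In another network, every protocol rewards the earlier of two announcements (Theorem 9).

The positive half of the main theorem rests on a new sufficient condition for a greatest equilibrium within a strongly connected component.

- *An honest sequential protocol.* Without standoffs and triggers, every such component has a greatest equilibrium, even though it may contain short positions. This gives a protocol that allows banks to return from default, always terminates, and does not depend on the order of announcements. The admissible patterns can be recognized in polynomial time (Section 6).

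## 2 Related Work

Eisenberg and Noe [7] introduced the clearing problem for debt networks, and Rogers and Veraart [16] added default costs. These networks have an equilibrium that is best for all banks. Csóka and Herings [5] studied decentralized clearing processes for them.

Schuldenzucker, Seuken and Battiston [18] added CDSs and showed that a best equilibrium need not exist. Our position graph is their colored dependency graph. They use it to give sufficient conditions for the existence of solutions, such as the absence of short positions on cycles. Our condition admits such positions, and it is also necessary for our question. The complexity of finding an equilibrium is studied in [19, 8, 6, 3], including the case of a default-free seller, and that of finding the best one in [13].

Strategic behavior has mostly been studied for a fixed way of clearing: banks prioritize payments [2, 9], or modify contracts and donate money [12]. The closest work is [11]. Our protocols follow its *optimistic updates*, where a bank is presumed solvent until it announces a default, and our constructions build on its branching and stable bit gadgets. To our knowledge, no earlier work determines when a strategyproof selection of equilibria exists in networks with CDSs.

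The corresponding question for stable matchings was answered negatively by Roth [17]. Theorem 7 resembles a theorem of Sönmez [20] that ties strategyproofness to essentially unique cores, although the settings and proofs differ.

We use three known techniques. Tracing the difference of two fixed points back to a positive cycle is the idea behind Thomas's first rule [21, 14, 1]. Greatest fixed points of quasimonotone maps are classical; see [22]. Counting solutions by the signs of principal minors is standard for linear complementarity problems [4]. We prove the versions that we need.

## 3 Model Definition

### 3.1 Banks and contracts

There is a set $B$ of $n$ banks, and an *outside party* $o$ that always pays in full. It replaces the sinks and the nodes with infinite assets in [11]. Each bank $v$ has external assets $e_v>0$ and a recovery rate $r_v\in[0,1]$, and we set $r_o=1$. A bank is *in default* if $r_v<1$. We write $y_v=1-r_v$ for its loss rate, and $[x]_+=\max\{x,0\}$.

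A debt of weight $\delta_{u,v}$ obliges $u$ to pay this amount to $v$. A CDS of weight $\delta^w_{u,v}$, sold by $u$ to $v$ on the reference bank $w$, obliges $u$ to pay $\delta^w_{u,v}(1-r_w)$ to $v$. The parties named in a contract are distinct. By a *network* we mean the set of contracts, without the vector $e$.

### 3.2 Assets, liabilities and equilibria

Given $r$, the liabilities and assets are

$$l_{u,v}=\delta_{u,v}+\sum_w\delta^w_{u,v}(1-r_w),\qquad l_v=\sum_u l_{v,u},\qquad a_v=e_v+\sum_u r_u\,l_{u,v}.$$

Let $F_v(r)=\min\{1,a_v/l_v\}$, with $F_v(r)=1$ if $l_v=0$. An *equilibrium of $e$* is a fixed point of $F$. When $l_v>0$, the condition at $v$ reads $l_vy_v=[l_v-a_v]_+$. The map $F$ is continuous because $e$ is positive, so an equilibrium exists by Brouwer's theorem.

The *payoff* of $v$ is $U_v(r)=[a_v-l_v]_+$ if $r_v=1$, and $U_v(r)=0$ otherwise. It is always computed with the true $e_v$. In an equilibrium, this is the usual equity. A bank that ends in default cannot keep hidden assets; otherwise, even a single debt would invite manipulation.

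Fix a number $E$ larger than the total weight of all contracts. A bank with $e_v\geq E$ has $F_v\equiv1$. For $S\subseteq B$, let $e^S$ be obtained from $e$ by setting the assets of the banks in $S$ to $E$, and write $e^v$ for $e^{\{v\}}$. We often use two immediate facts:

- An equilibrium of $e$ in which all banks of $S$ have rate $1$ is an equilibrium of $e^S$.
- An equilibrium of $e^S$ in which all banks of $S$ can pay from their true assets is an equilibrium of $e$.

### 3.3 Rules and sequential protocols

The network is public, but $e_v$ is known only to $v$. A *clearing rule* $\varphi$ maps each reported vector to one of its equilibria, possibly at random. It is *manipulable at $e$* if some bank can strictly increase its expected payoff by changing its own report. It is *strategyproof* if it is not manipulable at any $e$. A deterministic rule is *group-strategyproof* if no set of banks can change their reports so that all of them strictly gain.

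Overstating one's assets corresponds to holding back a default, and understating them to feigning or deepening one. Since a bank can act as if it had different assets, any procedure that ends in an equilibrium and makes honesty a best response at every $e$ induces a strategyproof rule. Negative results for rules therefore apply to all such procedures.

To study timing itself, we also define *protocols*. Initially all banks are *silent*, and the published vector is $r=\mathbf 1$. A silent bank is *distressed* if $a_v<l_v$ at the published vector. In each step, one distressed bank announces a default and discloses its assets. The authority then publishes an equilibrium of $e^S$, where $S$ is the set of banks that are still silent. Its choice may be random and may depend on the whole history.

This form is forced if the authority cannot tell whether another announcement will come, since all silent banks might be rich. The protocol ends when no bank is distressed. This happens after at most $n$ steps, in an equilibrium of $e$. Defaults are reversible, as a bank that has announced can later get rate $1$ again.

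An *ordering* is a permutation of $B$. Under an ordering, the first distressed bank announces in each step. A protocol *rewards delay at $e$* if, for some ordering, a bank strictly gains by moving to the last position.

### 3.4 Long and short positions

The *position graph* of a network has vertex set $B$ and two kinds of arcs.

- There is a *long* arc $t\to v$ if $t$ owes a debt to $v$, if $t$ has sold a CDS to $v$, or if $v$ has sold a CDS on $t$.
- There is a *short* arc $t\to v$ if the total weight of the CDSs that $v$ holds on $t$ exceeds $\delta_{t,v}$.

Both arcs may be present. If there is no short arc $t\to v$, then $a_v$ is nondecreasing and $l_v$ is nonincreasing in $r_t$. Hence $F_v$ and $a_v-l_v$ are nondecreasing in $r_t$. If there is no long arc, then they are nonincreasing in $r_t$.

A *pattern* is a loopless directed graph on $B$ with long and short arcs, describing the positions that a regulator permits. A network *complies* with a pattern if its position graph is a subgraph of it. Paths and cycles are always directed and simple, and a path may consist of a single vertex. They are *long-only* if they have no short arc.

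A **standoff** is a cycle whose number of short arcs is even and positive.

A **trigger** consists of a long-only cycle $C$, a short arc $x\to w$ with $w\notin C$, a long-only path from $C$ to $x$ that avoids $w$, and an arbitrary path from $w$ to $C$.

The smallest standoff consists of two banks that are short on each other. A smallest trigger has long arcs $u\to p$ and $p\to u$, a short arc $u\to w$, and a long arc $w\to u$. If we exchange the types of the last two arcs, then neither configuration is present, although each cycle has the same number of short arcs as before.

## 4 Basic Properties

### 4.1 Manipulation and rival banks

We first note that a successful lie always leads to a genuine equilibrium.

**Lemma 1.** *Let $e'$ differ from $e$ only on $T\subseteq B$, and let $r'$ be an equilibrium of $e'$ with $U_v(r')>0$ for all $v\in T$. Then $r'$ is an equilibrium of $e$. In particular, if $e$ has a unique equilibrium, then no rule is manipulable at $e$.*

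*Proof.* Each $v\in T$ has $r'_v=1$, and has $a_v>l_v$ with its true assets. The conditions at the other banks are the same for $e$ and $e'$. ∎

We call banks $u$ and $v$ *rivals at $e$* if $e^u$ and $e^v$ have unique equilibria $r^u$ and $r^v$, these are different, and both $U_u(r^u)$ and $U_v(r^v)$ are positive.

**Lemma 2.** *If there are rivals at $e$, then every rule is manipulable at $e$, and every protocol rewards delay at $e$.*

*Proof.* An equilibrium of $e$ with $r_u=1$ is an equilibrium of $e^u$, so it equals $r^u$. The honest expected payoff of $u$ is therefore $\Pr[\varphi(e)=r^u]\cdot U_u(r^u)$, while reporting $E$ yields $U_u(r^u)$. The same holds for $v$, and one of the two probabilities is at most $1/2$.

Now run a protocol with $u$ last. Then $u$ stays silent until no other bank is distressed. At that point, the published vector is an equilibrium of $e^u$, so it is $r^u$, and the protocol ends. With $v$ last, it ends in $r^v$, where $u$ is in default. Thus $u$ gains by moving behind $v$. ∎

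### 4.2 Comparing two solutions

**Lemma 3.** *Suppose that $r$ and $r'$ agree outside $D\subseteq B$, and that both satisfy the equilibrium conditions on $D$. If $r_v\neq r'_v$, then $D$ contains a cycle $C$ and a path from $C$ to $v$ with the following properties. Only the first vertex of the path lies on $C$. The difference $r-r'$ is nonzero on the cycle and the path, and it changes sign exactly along their short arcs. In particular, $C$ has an even number of short arcs.*

*Proof.* Suppose that $F_v(r)>F_v(r')$. Change $r'$ into $r$ one coordinate at a time. Some change increases $F_v$. Hence there is a long arc $t\to v$ with $r_t>r'_t$, or a short arc $t\to v$ with $r_t<r'_t$. The opposite inequality is symmetric. In both cases $t\in D$, so we can continue backwards from $t$ until a vertex repeats. ∎

## 5 Results

Our main theorem is the following characterization.

**Theorem 4.** *For every pattern $G$, the following are equivalent.*

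1. *Every network that complies with $G$ has a strategyproof, possibly randomized, clearing rule.*
2. *Every network that complies with $G$ has a deterministic group-strategyproof rule $\varphi$, and a protocol that ends in $\varphi(e)$ for every $e$ and every order of announcements.*
3. *$G$ contains neither a standoff nor a trigger.*

*Moreover, condition 3 can be tested in polynomial time.*

Clearly 2 implies 1. We show that 1 implies 3 in Section 5.1, and prove the remaining claims in Section 6.

### 5.1 The two obstructions

To *realize* an arc $t\to v$ with weight $\omega$, we add a debt of weight $\omega$ from $t$ to $v$ if the arc is long. If it is short, we add a CDS of weight $\omega$ on $t$, sold by $o$ to $v$. In both constructions below, each bank involved also gets a debt to $o$ that brings its total debt to $1$. The other banks have no contracts.

**Lemma 5.** *If $G$ contains a standoff, then some compliant network has rivals at some $e$. All CDSs in this network are sold by $o$.*

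*Proof.* Realize the long arcs of the standoff with weight $1/2$ and its short arcs with weight $2^{n+1}$. Give every bank external assets $1/2$. If $t$ is the predecessor of $v$ on the cycle, then the condition at $v$ is

$$y_v=y_t/2\quad\text{(long arc)},\qquad y_v=[1/2-2^{n+1}y_t]_+\quad\text{(short arc)}.$$

Let $h_1,\dots,h_{2m}$ be the heads of the short arcs in cyclic order. If $y_{h_i}=0$, then $y_{h_{i+1}}=1/2$. If $y_{h_i}=1/2$, then the predecessor of $h_{i+1}$ has loss rate at least $2^{-n}$, so $h_{i+1}$ is solvent with a positive payoff.

As the number of heads is even, we obtain two equilibria. One gives a positive payoff to $h_1$, and the other to $h_2$. Fixing the rate of any one bank determines all rates around the cycle, so $e^{h_1}$ and $e^{h_2}$ have unique equilibria. Hence $h_1$ and $h_2$ are rivals. ∎

A trigger needs more care, since its return path can have arbitrary signs and can cross the outgoing path many times. We place the cycle so close to collapse that any nonzero influence suffices, whatever its direction.

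**Lemma 6.** *If $G$ contains a trigger, then some compliant network has no strategyproof rule.*

*Proof.* Let $P$ be the long-only path from $C$ to $x$, and let $Q$ be the path from $w$ to $C$. After shortening them, $P$ meets $C$ only in its first vertex, and $Q$ meets $C$ only in its last vertex $u$. Let $p$ be the predecessor of $u$ on $C$, and let $q\notin C$ be its predecessor on $Q$.

*The network.* Call the following arcs *primary*: the arcs of $C$ except $p\to u$, the arcs of $P$, and $x\to w$. They form a tree directed away from $u$. Call the remaining arcs of $Q$ *secondary*. Each bank other than $u$ is entered by at most one arc of each kind. No secondary arc enters $w$ or $C\setminus\{u\}$.

Let $\eta=5^{-n}/100$. Realize the primary arcs with weights in $(1/5,1/4)$ and the secondary arcs with weights in $(0,\eta)$; we fix their exact values later. At most three such arcs leave any bank, so its debts can indeed be brought to $1$. Let $\gamma$ be the product of the weights along $C$ from $u$ to $p$. For the long arc $p\to u$, let $u$ sell to $o$ a CDS of weight $4/\gamma$ on $p$. This network complies with $G$.

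For $v\neq u$, let $e_v$ be $1-b_v$ minus the total debt owed to $v$. Here $b_v=0$ on $C\setminus\{u\}$, and $b_v=\eta$ off $C$, except that $b_w=b$ is a parameter in $\{\eta,2\eta\}$. These assets are positive. The conditions at the banks $v\neq u$ become

$$y_v=\Big[b_v+\sum_{t\to v}\pm\,\omega_{t\to v}\,y_t\Big]_+,\tag{1}$$

with a plus sign for long arcs and a minus sign for short arcs.

The weights in each sum total less than $1/3$. So for each value $y_u=\tau\in[0,1]$, system (1) is a contraction in the maximum norm and has a unique solution $y(\tau,b)$. The same bound gives $|y_v(\tau,b)-y_v(0,b)|\leq\tau$. Along $C$, we have $y_p(\tau,b)=\gamma\tau$.

*Bank $w$ influences the cycle.* Let $\tau=0$, so that $y=0$ on $C$. The largest loss rate $m$ is at most $2\eta+m/3$, so $m\leq3\eta$. Off $C$, the sum in (1) therefore has absolute value less than $\eta$, and every bracket is positive. In particular, $w$ is in default.

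Thus (1) is linear off $C$. If $W$ is its matrix of signed weights, then

$$y_q(0,2\eta)-y_q(0,\eta)=\eta\,\big((I-W)^{-1}\big)_{q,w}.$$

This matrix entry is a rational function of the arc weights. Its power series contains the monomial of the subpath of $Q$ from $w$ to $q$ with coefficient $\pm1$, so it is not identically zero. We choose the weights within their open intervals so that it is nonzero.

Bank $u$ has liabilities $1+4\tau$. Its only income $J(\tau,b)$ comes from the arc $q\to u$, and equals $\omega(1-y_q)$ or $\omega y_q$ for the weight $\omega$ of this arc. Hence $|J(\tau,b)-J(0,b)|\leq\tau$. Moreover, the positive number $\theta(b)=1-J(0,b)$ differs between the two values of the parameter. Name these values $b$ and $b'$, and choose $e_u$, so that

$$\theta(b)<e_u<\theta(b').$$

Let $e$ and $e'$ be the corresponding asset vectors. They differ only at $w$.

*At $e$, the cycle must survive.* The vector $y(0,b)$ describes the unique equilibrium of $e^u$, and it gives $u$ the payoff $e_u-\theta(b)>0$. Bank $u$ can secure this payoff by reporting $E$, and it gets nothing in any other equilibrium of $e$. A strategyproof rule must therefore select $y(0,b)$ at $e$ with probability $1$. The honest payoff of $w$ is then $0$.

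*At $e'$, the cycle must collapse.* Since $e_u<\theta(b')$, every equilibrium of $e'$ has $\tau>0$. The condition at $u$ gives

$$\tau(1+4\tau)=1+4\tau-e_u-J(\tau,b')\geq\theta(b')-e_u+3\tau>3\tau,$$

so $\tau>1/2$. Along each primary long arc $t\to v$, we have $y_v\geq y_t/5-\eta$. It follows that $y_x\geq5^{-n}/2-2\eta=48\eta$, and the CDS of $w$ pays more than $9\eta$.

Without this payment, $w$ lacks at most $2\eta$, under both $e$ and $e'$. So if its true assets are $e_w$ and it reports $e'_w$, it ends solvent with a positive payoff. The rule is manipulable at $e$. ∎

Lemmas 2, 5 and 6 show that condition 1 of Theorem 4 implies condition 3. In particular, three banks with a single short arc already rule out strategyproof clearing.

### 5.2 Networks with a default-free seller

Theorem 4 concerns all weights at once. If all CDSs are sold by $o$, as with the central CDS debtor of [8], then we can decide the question for each network separately.

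In this case, the liabilities $l_v$ are constant. Banks with $l_v=0$ always have rate $1$, so we merge them with $o$. Define the matrix $M$ by $M_{vv}=l_v$ and $M_{vt}=\delta^t_{o,v}-\delta_{t,v}$ for $t\neq v$. With $b_v=l_v-e_v-\sum_t\delta_{t,v}$, we have

$$l_v-a_v=b_v-\sum_{t\neq v}M_{vt}\,y_t.\tag{2}$$

We write $M_A$ for the principal submatrix on $A\subseteq B$, with $\det M_\emptyset=1$.

**Theorem 7.** *For every network in which all CDSs are sold by $o$, exactly one of the following holds.*

*(a) Almost every $e$ has a unique equilibrium. At these $e$, no rule is manipulable, and the order of announcements is irrelevant in every protocol.*

*(b) There is a set of vectors $e$ of positive measure at which every rule is manipulable and every protocol rewards delay.*

*If every bank has more outgoing than incoming debt, then (a) holds exactly if all principal minors of $M$ are nonnegative.*

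*Proof.* An equilibrium with default set $A$ satisfies $M_Ay_A=b_A$. Call $e$ *generic* if each of its equilibria has $\det M_A\neq0$, and has $a_v>l_v$ for all $v\notin A$. If the first property fails, then $b_A$ lies in the range of a singular matrix $M_A$. If only the second fails, then $b_v=M_{v,A}M_A^{-1}b_A$ for some $v\notin A$. So all $e$ outside finitely many hyperplanes are generic. A generic $e$ has at most one equilibrium for each default set.

For $s\in\mathbb R^B$, let $H_v(s)$ be the right-hand side of (2) at $y_t=\min\{1,[s_t]_+/l_t\}$. The fixed points of $H$ correspond to the equilibria through $s_v=l_v-a_v$, and they satisfy $s_v<l_v$. The map $H$ is continuous and bounded, so $s\mapsto s-H(s)$ has Brouwer degree $1$. For generic $e$, this map is affine near each of its zeros, with determinant $\det M_A/\prod_{v\in A}l_v$. Therefore

$$\sum_{\text{equilibria}}\operatorname{sign}\det M_A=1.\tag{3}$$

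In particular, a generic $e$ has an odd number of equilibria.

If almost every $e$ has a unique equilibrium, then (a) follows from Lemma 1, and (b) fails. Otherwise, take a minimal set $K\subseteq B$ with the following property: when the banks outside $K$ have assets at least $E$, the vectors $e_K$ with several equilibria have positive measure. The banks outside $K$ then behave like $o$, so the preceding paragraphs apply to the network on $K$.

By minimality, for almost all of these $e_K$, every $e^v$ with $v\in K$ has a unique equilibrium. Almost all of them are also generic, and thus have at least three equilibria. At most one has default set $K$. Hence there are distinct equilibria $r,r'$ and banks $u,v\in K$ with $r_u=1$ and $r'_v=1$.

The payoffs $U_u(r)$ and $U_v(r')$ are positive by genericity, and $r$ and $r'$ are the unique equilibria of $e^u$ and $e^v$. So $u$ and $v$ are rivals, and Lemma 2 gives (b).

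If all principal minors are nonnegative, then (3) gives uniqueness for generic $e$. Conversely, suppose that $\det M_A<0$. For a small $\tau>0$, let $y=\tau\mathbf 1_A$ and $b=My-\tau\mathbf 1_{B\setminus A}$. The corresponding $e$ is positive by the assumption on debts. It has the equilibrium $y$, with default set $A$ and with positive payoffs outside $A$. An equilibrium with default set $A$ then exists on a neighborhood of $e$. By (3), it is not unique at the generic points of this neighborhood. ∎

The trigger construction used a CDS seller that can default. Without such sellers, standoffs are the only obstruction, also for timing alone.

**Corollary 8.** *Consider the networks that comply with a pattern $G$ and in which all CDSs are sold by $o$. If $G$ has no standoff, then all of them have a unique equilibrium for every $e$. Otherwise, one of them has no strategyproof rule, and all of its protocols reward delay at some $e$.*

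*Proof.* The second claim follows from Lemmas 2 and 5. For the first, let $y\neq y'$ be equilibria, and put $\Delta=y-y'$. On the banks with $\Delta_v\neq0$, draw an arc $t\to v$ whenever $t\neq v$ and $M_{vt}\Delta_t\Delta_v<0$. This is a long arc of $G$ if the signs of $\Delta_t$ and $\Delta_v$ agree, and a short arc otherwise.

Take a strongly connected component $Z$ that no drawn arc enters. A short arc within $Z$ would lie on a standoff. Hence $\Delta$ has one sign on $Z$, say positive, and all banks of $Z$ default under $y$. By (2), each $v\in Z$ satisfies

$$l_v\Delta_v\leq-\sum_{t\neq v}M_{vt}\Delta_t\leq\sum_{t\in Z}\delta_{t,v}\Delta_t.$$

Summing over $Z$ shows that the banks of $Z$ owe all their debts within $Z$. Under $y$, they therefore pay all their assets to each other. This is impossible, since their total assets exceed these payments by at least $\sum_{v\in Z}e_v>0$. ∎

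### 5.3 Early defaults

In Lemma 2, a bank gains by looking healthier than it is. An authority might prevent this by demanding proof of the reported assets. The opposite manipulation remains possible, however. Part (b) below adapts the early-default example of [11] so that it applies to every protocol.

**Theorem 9.** *(a) For every $k\geq2$, there are a network with $2k$ banks and a vector $e$ such that, under every rule, some bank has expected payoff at most $2/k$ if it is honest, and payoff $2$ if it understates its assets.*

*(b) There are a network with six banks, a vector $e$, and banks $v_1,v_2$ such that the following holds under every protocol. If $v_1$ and $v_2$ take the last two positions of the ordering, then the earlier one ends with a positive payoff, and the later one ends in default.*

*Proof.* (a) For $i=1,\dots,k$, bank $v_i$ has assets $2$ and owes $2$ to $u_i$. Bank $u_i$ has assets $1$ and owes $4$ to $o$. The outside party sells CDSs of weight $8$ on $u_i$ to $v_i$, and to every $u_j$ with $j\neq i$. In terms of the shortfalls $s_i=2y_{v_i}$ and $x_i=4y_{u_i}$, and with $X=\sum_ix_i$, the conditions are

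$$s_i=[2-e_{v_i}-2x_i]_+,\qquad x_i=[1+s_i-2(X-x_i)]_+.$$

If $v_j$ is honest, then $s_j=0$. If also $x_j>0$, then $x_j=2X-1$, and hence $X\leq1$. So when all banks are honest, the payoffs $2x_i$ of the banks $v_i$ sum to at most $2$. One of them expects at most $2/k$.

Let this bank $v_i$ report $1/2$. Then $s_i\geq3/2-2x_i$, which gives $x_i\geq5/2-2X$. If $x_j>0$ for some $j\neq i$, then $x_i\leq X-x_j=1-X$. This implies $X\geq3/2$, contradicting $X\leq1$. Thus $X=x_i$, which forces $x_i=1$ and $s_i=0$. Bank $v_i$ is solvent, and its payoff is $2$.

(b) For $i=1,2$, we use three banks.

- Bank $v_i$ has assets $1/2$, owes $1$ to $u_i$, and holds a CDS of weight $2$ on $u_i$, sold by $o$.
- Bank $u_i$ has assets $1$, and owes $1$ each to $p_i$ and $o$. It has sold to $o$ a CDS of weight $20$ on $p_i$. It holds a CDS of weight $2$ on $u_{3-i}$, sold by $o$.
- Bank $p_i$ has assets $1$ and owes $2$ to $o$.

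Initially, only $v_1$ and $v_2$ are distressed. By symmetry, suppose that $v_1$ comes first. Its default distresses $u_1$, which announces next. From then on, as long as $u_2$ is silent, $y=y_{u_1}$ is positive: otherwise $v_1$ would pay only $1/2$, and $u_1$ could not be solvent. So $p_1$ announces next. Banks $u_2$ and $p_2$ are not distressed during these steps.

Now $y_{p_1}=y/2$, and $u_1$ has liabilities $2+10y$ and assets at most $2$. Hence $y\geq10y/(2+10y)$, that is, $y\geq4/5$. This gives $v_1$ a positive payoff.

Finally, $v_2$ announces and gets rate $1/2$. The bound on $y$ still holds, so $u_2$ has assets at least $1+1/2+8/5>2$. No bank is distressed, and the protocol ends. ∎

## 6 Achieving Strategyproofness

We now show that standoffs and triggers are the only obstructions. In Sections 6.1 and 6.2, $G$ contains neither of them, and we fix a network that complies with $G$.

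### 6.1 The greatest solution of a component

Let $K$ be a strongly connected component of $G$. The absence of triggers gives the following property.

> $(\ast)$ Every path in $K$ that starts on a long-only cycle $C\subseteq K$, and has no other vertex on $C$, is long-only.

Indeed, the first short arc on such a path would give a trigger, because its head can reach $C$.

Fix the external assets and the rates outside $K$. A *solution* is a vector in $[0,1]^K$ that satisfies the equilibrium conditions on $K$. The solutions form a nonempty compact set.

**Lemma 10.** *There is a coordinatewise greatest solution $r$. For every solution $r'$ and every $v\in K$, we have $U_v(r)\geq U_v(r')$.*

The main idea is that the rates of the banks on which $w$ is short are determined by the rate of $w$ itself. We can therefore replace the short positions of $w$ by a dependence on its own rate.

*Proof.* For $w\in K$, let $D_w$ be the set of banks in $K\setminus\{w\}$ that can reach, within $K\setminus\{w\}$, the tail of a short arc entering $w$. Every arc of $K$ that enters $D_w$ from outside comes from $w$.

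The set $D_w$ contains no long-only cycle. Otherwise, take a shortest path in $K\setminus\{w\}$ from this cycle to such a tail, and append the short arc into $w$. This contradicts $(\ast)$. As there is no standoff, all cycles in $D_w$ have an odd number of short arcs.

By Brouwer's theorem and Lemma 3, the conditions on $D_w$ thus have a unique solution $g^w(\rho)$ for each value $r_w=\rho$. The function $g^w$ is bounded and has a closed graph, so it is continuous.

For $z\in[0,1]^K$, let $\widetilde F_w(z)$ be the value of $F_w$ after the coordinates of $z$ in $D_w$ are replaced by $g^w(z_w)$. The function $\widetilde F_w$ is continuous. It is nondecreasing in each coordinate other than $z_w$, since all short arcs of $K$ into $w$ start in $D_w$. Every solution is a fixed point of $\widetilde F$.

Consider the nonempty compact set $Z=\{z:z\leq\widetilde F(z)\}$. It is closed under coordinatewise maxima. Indeed, if $z,z'\in Z$ and $z_w\geq z'_w$, then their maximum agrees with $z$ at $w$ and is at least $z$ elsewhere, so it satisfies the inequality at $w$. A point $z^*$ that maximizes the coordinate sum over $Z$ is therefore its greatest element.

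If $z^*_w<\widetilde F_w(z^*)$, then we could slightly raise $z^*_w$ and stay in $Z$, by continuity at $w$ and monotonicity at the other banks. So $z^*$ is a fixed point of $\widetilde F$ that dominates every solution. It might not be a solution itself, and we distinguish two cases. Write $x\prec w$ if $x\in D_w$.

*Case 1: the relation $\prec$ is acyclic.* We show by induction along $\prec$ that $z^*_w=F_w(z^*)$. If this holds for all banks of $D_w$, then $z^*$ agrees with $g^w(z^*_w)$ on $D_w$ by uniqueness. Hence $F_w(z^*)=\widetilde F_w(z^*)=z^*_w$. So $z^*$ is the greatest solution.

*Case 2: there is a cycle $w_1\prec w_2\prec\dots\prec w_m\prec w_1$.* The union of the sets $D_{w_i}$ contains every $w_i$. No arc of $K$ therefore enters it from outside, and it equals $K$.

Any long-only cycle in $K$ thus meets some $D_{w_i}$. It is not contained in this set, so it enters it from outside and passes through $w_i$. Then it also meets $D_{w_{i+1}}$, and so on. We conclude that $w_1$ lies on every long-only cycle of $K$.

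Let two solutions differ at a bank $v$. Lemma 3 gives a cycle and a path from this cycle to $v$. The cycle is long-only since there is no standoff, so it contains $w_1$. The path is long-only by $(\ast)$. Hence the difference has the same sign at $v$ as at $w_1$. This shows that the solutions are totally ordered, and by compactness there is a greatest one.

Finally, let $r$ be the greatest solution, and let $r'$ be a solution with $U_v(r')>0$. Then $r'_v=r_v=1$, so both agree with $g^v(1)$ on $D_v$. The function $a_v-l_v$ is nondecreasing in the remaining coordinates in $K$, and $r\geq r'$. Thus $U_v(r)\geq U_v(r')$. ∎

### 6.2 The rule and the protocol

Fix a topological order of the components of $G$. The conditions on a component involve only its own rates and those of earlier components. We define $\varphi(e)$ by going through the components in this order and selecting the greatest solution in each.

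**Lemma 11.** *The rule $\varphi$ is group-strategyproof.*

*Proof.* Let $r=\varphi(e)$. Suppose that the banks of a nonempty set $T$ change their reports, and that all of them strictly gain in the resulting vector $r'$. By Lemma 1, $r'$ is an equilibrium of $e$.

Let $K$ be the first component that contains a bank $v\in T$. The vectors $r$ and $r'$ agree on all earlier components. So on $K$ they are solutions of the same system, and $r$ is the greatest one. Lemma 10 gives $U_v(r)\geq U_v(r')$, a contradiction. ∎

Our protocol publishes $\varphi(e^S)$ whenever $S$ is the set of silent banks. This only requires the assets that have been disclosed.

**Lemma 12.** *If no bank of $S$ is distressed at $\varphi(e^S)$, then $\varphi(e^S)=\varphi(e)$. Hence the protocol ends in $\varphi(e)$ for every order of announcements.*

*Proof.* Let $r'=\varphi(e^S)$ and $r=\varphi(e)$, and suppose inductively that they agree before the component $K$. Since $r'$ is an equilibrium of $e$, we have $r\geq r'$ on $K$. In particular, $r_v=1$ for all $v\in S\cap K$. So $r$ is also a solution on $K$ for $e^S$, and $r'\geq r$ on $K$. ∎

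This proves that condition 3 of Theorem 4 implies condition 2.

The protocol also withstands deviations that combine lying and timing. Suppose that some banks announce whenever they like, disclose arbitrary assets, or stay silent forever. Let $e'$ list the disclosed values of the deviators that announce, the value $E$ for the silent deviators, and the true assets of the honest banks. By Lemma 12, the outcome is $\varphi(e')$. By Lemma 11, the deviators cannot all gain.

### 6.3 Recognizing the admissible patterns

We use the theorem of Robertson, Seymour and Thomas [15], see also McCuaig [10], that one can decide in polynomial time whether a directed graph has a cycle of even length.

**Lemma 13.** *One can decide in polynomial time whether a pattern is free of both standoffs and triggers.*

*Proof.* For each bank $w$, compute the set $D_w$ within its component, as in Lemma 10. If there is a trigger with short arc $x\to w$, then its cycle lies in $D_w$. Conversely, a long-only cycle in some $D_w$ violates $(\ast)$, and so gives a trigger. We can thus detect triggers by searching each $D_w$ for a long-only cycle.

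Suppose that there is none. Let $G_w$ be the subgraph on $D_w\cup\{w\}$, without the long arcs that enter $w$. It has no long-only cycle, so each of its cycles with an even number of short arcs is a standoff. Conversely, a standoff that contains a short arc into $w$ lies in $G_w$. It therefore suffices to subdivide every long arc of each $G_w$ once, and to test for a cycle of even length. ∎

This completes the proof of Theorem 4. For patterns with only short arcs, the test is exactly the even cycle problem, so the two problems are polynomially equivalent.

## References

[1] J. Aracena. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology* 70(5), 2008.

[2] N. Bertschinger, M. Hoefer, D. Schmand. Strategic payments in financial networks. *ITCS*, 2020.

[3] M. Čertík. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.

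[4] R. W. Cottle, J.-S. Pang, R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[5] P. Csóka, P. J.-J. Herings. Decentralized clearing in financial networks. *Management Science* 64(10), 2018.

[6] S. Dohn, K. A. Hansen, A. Klinkby. Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717, 2024.

[7] L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47(2), 2001.

[8] S. D. Ioannidis, B. de Keijzer, C. Ventre. Clearing financial networks with derivatives: From intractability to algorithms. arXiv:2312.05139, 2023.

[9] P. Kanellopoulos, M. Kyropoulou, H. Zhou. Financial network games. arXiv:2107.06623, 2021.

[10] W. McCuaig. Pólya's permanent problem. *Electronic Journal of Combinatorics* 11, 2004.

[11] P. A. Papp, R. Wattenhofer. Sequential defaulting in financial networks. arXiv:2011.10485, 2020.

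[12] P. A. Papp, R. Wattenhofer. Network-aware strategies in financial systems. arXiv:2002.07566, 2020.

[13] P. A. Papp, R. Wattenhofer. Default ambiguity: Finding the best solution to the clearing problem. arXiv:2002.07741, 2020.

[14] E. Remy, P. Ruet, D. Thieffry. Graphic requirements for multistability and attractive cycles in a Boolean dynamical framework. *Advances in Applied Mathematics* 41(3), 2008.

[15] N. Robertson, P. D. Seymour, R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Annals of Mathematics* 150(3), 1999.

[16] L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an interbank network. *Management Science* 59(4), 2013.

[17] A. E. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research* 7(4), 1982.

[18] S. Schuldenzucker, S. Seuken, S. Battiston. Default ambiguity: Credit default swaps create new systemic risks in financial networks. *Management Science* 66(5), 2020.

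[19] S. Schuldenzucker, S. Seuken, S. Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, 2017.

[20] T. Sönmez. Strategy-proofness and essentially single-valued cores. *Econometrica* 67(3), 1999.

[21] C. Soulé. Graphic requirements for multistationarity. *ComPlexUs* 1, 2003.

[22] R. Uhl. Smallest and greatest fixed points of quasimonotone increasing mappings. *Mathematische Nachrichten* 248–249, 2003.

## Appendix A: A note on the scope of the results

We have placed no bound on the computation of the authority. This strengthens the negative results, but it leaves open whether the rule of Section 6 can be approximated efficiently.

Theorem 4 classifies patterns. An individual network may contain a standoff or a trigger and still have a strategyproof rule because of its weights. We classify individual networks only for a default-free seller, and only up to sets of assets of measure zero.

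The manipulation in Lemma 6 uses a false report. If banks can only choose the timing of truthful announcements, then it is necessary to exclude standoffs, and sufficient to exclude both configurations. Corollary 8 closes this gap for a default-free seller, but we do not know the exact condition when sellers can default.

Finally, all our procedures end in an equilibrium of the original contracts. Procedures that alter the contracts, such as the liability freezing of [11], are not covered by the impossibility results.
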